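# Learning Linear Ranking Functions When the Order of the Ranks Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear ranking function cuts $\Re^n$ into $k$ parallel slabs, and it can be learned by linear programming from about $n+k$ examples. We ask what happens when the learner is not told in which order the $k$ labels occur. The graph dimension remains $\Theta(n+k)$, but known polynomial-time methods then use about $nk$ examples. We give a polynomial-time learner that needs only $\tilde O(k^{o(1)}(nk^{2/3}+k\sqrt n))$ examples at constant accuracy, for every distribution and without any margin assumption. We also show that low-degree polynomial tests need $\tilde\Omega(nk^{1/3})$ examples, which is evidence that $n+k$ cannot be reached efficiently.

## 1 Introduction

A *linear ranking function* projects a point of $\Re^n$ onto a line and assigns it one of $k$ ranks by comparing the projection with $k-1$ thresholds. Nakamura [18] proved that these functions have graph dimension $\Theta(n+k)$, whereas decision lists of $k-1$ unrelated hyperplanes have graph dimension $\Omega(nk)$. A consistent linear ranking function can be found by linear programming, so the saving from $nk$ to $n+k$ is available in polynomial time.

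That linear program uses two facts: the boundaries are parallel, and the order of the labels is known. The dimension bound needs only the first. It is therefore natural to ask how much of the saving survives without the second. The question arises whenever classes are believed to be stages of one process, but their names do not say which stage comes first.

Estimating the order of categories from data goes back at least to Anderson's stereotype model [2]. Bellmann et al. [4] study how to detect ordinal structure among classes, and Hühn and Hüllermeier [12] examine experimentally whether knowing the order helps. Sliced inverse regression [15] finds the direction without using the order, under assumptions on the input distribution. For arbitrary distributions we know of only two guarantees. One can try all $k!$ orders, which takes about $n+k$ examples. Or one can forget that the boundaries are parallel and learn a general multiclass linear classifier, which takes polynomial time and $\tilde O(nk)$ examples [8].

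In this paper, we improve the polynomial-time bound to $\tilde O(k^{o(1)}(nk^{2/3}+k\sqrt n))$. We also construct distributions on which every low-degree polynomial test needs $\tilde\Omega(nk^{1/3})$ examples. For $k=n$, the number of examples is thus $\Theta(n)$ if the order is known or time is unlimited. Otherwise our upper bound is $n^{5/3+o(1)}$ in place of $\tilde O(n^2)$, and our lower bound is $n^{4/3-o(1)}$. The lower bound concerns a restricted model of computation [13]. It suggests a trade-off between time and data like the one known for halfspaces over sparse vectors [7].

The learner repeatedly examines which pairs of labels it still confuses. If the confusion is concentrated on $Q$ pairs, a quadratic relaxation removes their unknown orientations at a cost of about $n\sqrt Q+Q$ examples. If it is spread over more pairs, we find large sets of labels that can each be served by a single direction, at a total cost of about $nk^2/Q+k$. Balancing these costs gives the bound. The order itself is never recovered.

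The rest of the paper is arranged as follows. Section 2 defines the class and bounds its graph dimension. Section 3 presents the learner, and Section 4 proves the lower bound. Section 5 lists what remains open.

## 2 Permuted Linear Ranking Functions

Let $K=\{1,\dots,k\}$. As in [18], LR is the class of functions
$$f(\mathbf x)=\min\{r\in K:\mathbf w\cdot\mathbf x<b_r\},$$
where $\mathbf w\in\Re^n$ and $b_1\le\dots\le b_{k-1}<b_k=\infty$. The class of *permuted linear ranking functions* is
$$\mathrm{PLR}=\{\pi\circ f: f\in\mathrm{LR},\ \pi\text{ is a permutation of }K\}.$$

A learner receives $m$ examples $(\mathbf x_i,y_i)$. The points $\mathbf x_i$ are drawn independently from an unknown distribution, and $y_i=f(\mathbf x_i)$ for an unknown $f\in\mathrm{PLR}$. It *$(\epsilon,\delta)$-learns* PLR if, with probability at least $1-\delta$, its hypothesis differs from $f$ on a set of probability at most $\epsilon$. The hypothesis need not belong to PLR. Running times refer to samples with rational coordinates.

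The *graph dimension* $d_G$ of a class is the largest $l$ for which there are points $\mathbf x_1,\dots,\mathbf x_l$ and labels $i_1,\dots,i_l$ such that every subset of $\{1,\dots,l\}$ equals $\{j:f(\mathbf x_j)=i_j\}$ for some $f$ in the class. The counting argument of [18] applies to PLR with little change.

**Proposition 1** $\;n+k-1\le d_G(\mathrm{PLR})<5(n+2k)$.

(Proof) The lower bound already holds for LR [18, Theorem 4]. On a finite set of points, each $f\in\mathrm{PLR}$ has finite parameters $a_c,b_c$ such that $f(\mathbf x)=c$ exactly when $a_c\le\mathbf w\cdot\mathbf x<b_c$. Hence $\{j:f(\mathbf x_j)=i_j\}$ is determined by which of $2l$ linear forms in $d=n+2k$ variables are nonnegative. For $l=5d$, Sauer's lemma leaves at most $(10e)^d<2^l$ possibilities. □

By [5], any learner that returns a consistent member of PLR therefore needs only $O(((n+k)\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples.

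## 3 Learning PLR in Polynomial Time

By adding unused labels, we may assume $k\ge16$. Put
$$s=nk^{2/3}+k\sqrt n .$$
Below, $k^{o(1)}$ stands for $2^{O(\sqrt{\log k}\,\log\log k)}$, and $\tilde O$ hides powers of $\log(nk/(\epsilon\delta))$.

**Theorem 1** *There is a randomized algorithm that $(\epsilon,\delta)$-learns PLR from $\tilde O(k^{o(1)}s/\epsilon)$ examples. Its expected running time is polynomial in $k$ and the bit length of the sample, and its hypothesis can be evaluated in polynomial time.*

### 3.1 Questions and Rules

Fix a sample labeled by a target with normal vector $\mathbf w$. Let $K_0$ be the set of labels that occur, and let $P_c$ be the set of sample points with label $c$. We assume $|K_0|\ge2$, since otherwise a constant hypothesis fits the sample. The only property of the target that we use is this:

> The intervals $\mathrm{conv}\{\mathbf w\cdot\mathbf x:\mathbf x\in P_c\}$, $c\in K_0$, are pairwise disjoint.

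A *pair* is a two-element subset of $K$, and a *question* $(\mathbf x,Y)$ consists of a point and a pair. The *training questions* are the questions $(\mathbf x_i,\{y_i,c\})$ with $c\in K_0\setminus\{y_i\}$. The right answer to such a question is $y_i$, and the wrong answer is $c$. A *rule* either answers a question with a member of its pair or abstains.

A rule has *length* $\ell$ if a fixed decoding procedure reconstructs it from $\ell$ symbols, each of which is a sample point or an integer in $\{0,\dots,k\}$. We will construct a short and mostly correct rule for any distribution on the training questions. Boosting and sample compression then give Theorem 1.

### 3.2 Rules for Few Pairs

For each pair, the right answer is given by a halfspace with normal vector $\mathbf w$ or $-\mathbf w$. This is a multitask problem with a shared one-dimensional representation, whose statistical complexity is studied in [1]. To remove the unknown signs, we replace $\mathbf w\mathbf w^\top$ by a free matrix, as is done in phase retrieval [6].

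Encode the smaller label of a pair by $-1$ and the larger by $+1$. A list of questions $(\mathbf x_i,Y_i)$ with answers $\xi_i\in\{-1,1\}$, $1\le i\le l$, is *accepted* if there are a symmetric matrix $W$ and reals $t_1,\dots,t_l$ such that
$$\xi_i\xi_j\,(\mathbf x_i^\top W\mathbf x_j+t_i+t_j)\ge1\qquad\text{for all }i<j\text{ with }Y_i=Y_j. \tag{1}$$
Acceptance is decided by linear programming, and every sublist of an accepted list is accepted.

Any list of training questions with their right answers is accepted. To see this, choose $b_Y$ strictly between the two intervals of the pair $Y$. Then $\xi_i\xi_j(\mathbf w\cdot\mathbf x_i-b_Y)(\mathbf w\cdot\mathbf x_j-b_Y)>0$ whenever $Y_i=Y_j=Y$. So a large multiple of $W=\mathbf w\mathbf w^\top$, $t_i=b_{Y_i}^2/2-b_{Y_i}\mathbf w\cdot\mathbf x_i$ satisfies (1).

Although $W$ has about $n^2$ entries, (1) cannot fit arbitrary answers to nearly that many questions when the pairs are few. We show this by a sign-rank bound. Rescaling in order to bound rank is an idea of Forster [11], and the use of matrix scaling follows Barak et al. [3].

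**Lemma 1** *Let $G$ be a set of $M\ge1$ two-element subsets of $\{1,\dots,l\}$, and let $V$ be a subspace of $\Re^G$. Suppose that for each $\xi\in\{-1,1\}^l$ some $v_\xi\in V$ satisfies $\xi_i\xi_jv_\xi(\{i,j\})>0$ for all $\{i,j\}\in G$. Then*
$$\dim V\ge\frac{M}{e^2(1+\ln M)^2}.$$

(Proof) Expectations and norms of functions refer to a uniformly random $\xi$. For $g=\{i,j\}$ write $\chi_g(\xi)=\xi_i\xi_j$.

By Sinkhorn's theorem [22], positive row and column factors can give a positive matrix any prescribed positive row and column sums with equal totals. Apply this to the matrix $(|v_\xi(g)|)$. We obtain $\lambda_\xi,\kappa_g>0$ such that the functions $f_g(\xi)=\lambda_\xi\kappa_gv_\xi(g)$ satisfy
$$\mathbb E|f_g|=1\ \text{ for all }g,\qquad\sum_g|f_g(\xi)|=M\ \text{ for all }\xi.$$
In particular $|f_g|\le M$. The matrix $\Gamma=(\mathbb E f_g\chi_{g'})_{g,g'\in G}$ has rank at most $\dim V$, and its diagonal entries equal $1$.

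The Euclidean norm of row $g$ equals $\mathbb Ef_gF$ for some linear combination $F$ of the $\chi_{g'}$ with $\|F\|_2=1$. Since $F$ has degree two, the hypercontractive inequality [19, Theorem 9.21] gives $\|F\|_q\le q-1$ for all $q\ge2$. Take $q=2+\ln M$. By Hölder's inequality,
$$\mathbb Ef_gF\le\|f_g\|_{q/(q-1)}\|F\|_q\le M^{1/q}(q-1)\le e(1+\ln M).$$
The lemma follows from $\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\sum_{g,g'}\Gamma_{g,g'}^2$. □

**Lemma 2** *If a list of $l$ questions involves at most $Q$ pairs and is accepted with each of the $2^l$ choices of answers, then $l=O((n\sqrt Q+Q)\log^2(2nQ))$.*

(Proof) Let $G=\{\{i,j\}:i\ne j,\ Y_i=Y_j\}$. By convexity, $|G|\ge l^2/(2Q)-l/2$. The vectors $(\mathbf x_i^\top W\mathbf x_j+t_i+t_j)_{\{i,j\}\in G}$ form a subspace of dimension at most $n^2+l$. Lemma 1 gives
$$\frac{l^2}{2Q}-\frac l2\le e^2(1+2\ln l)^2(n^2+l),$$
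and this also holds when $G$ is empty. Thus $l=O(n\sqrt Q\log(2l)+Q\log^2(2l))$, which implies the claim. □

We next turn the acceptance test into a rule. Daskalakis and Golowich [9] showed how to learn from such a yes/no test with $\tilde O(d^3)$ examples, where $d$ is the VC dimension. We need a nearly linear dependence on $d$, so we give a direct argument.

**Lemma 3** *Let $\mu$ be a distribution on training questions that involves at most $Q$ pairs. In expected time polynomial in $Q$ and the input size, one can find a rule of length $\tilde O(n\sqrt Q+Q)$ that is right with probability at least $4/5$ and wrong with probability at most $1/10$.*

(Proof) We may assume $Q\le k^2$. Let the integer $d\ge2$ be the bound of Lemma 2. Put $a=\lceil C_0d\ln^3d\rceil$ for a large constant $C_0$, and $b=\lfloor a/(50\ln a)\rfloor$.

Draw questions $z_1,\dots,z_{2a},z'_1,\dots,z'_a$ independently from $\mu$. For $a\le j\le2a$ and $B\subseteq\{1,\dots,a\}$, let $E(j,B)$ be the list consisting of $z_1,\dots,z_j$ with their right answers and the $z'_i$, $i\in B$, with their *wrong* answers. Set $B_{2a+1}=\emptyset$. For $j=2a,2a-1,\dots,a$, extend $B_{j+1}$ greedily to a maximal set $B_j$ such that $E(j,B_j)$ is accepted.

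For a list $E$, let $\lambda(E)$ be the probability that $E$ is accepted after a fresh question is appended with its wrong answer. Let $\kappa(E)$ be the probability that $E$ is rejected after a fresh question is appended with its right answer. We bound the probabilities of three events.

(i) $|B_a|\ge b$. Generate $z_1,\dots,z_a,z'_1,\dots,z'_a$ by first drawing $2a$ questions and then choosing at random which $a$ positions are unprimed. In this event, some $a+b$ positions have an accepted choice of answers that is right exactly at the unprimed positions. By Lemma 2 and Sauer's lemma, each set of positions has at most $(2a+1)^d$ accepted choices of answers. The probability is therefore at most
$$(2a+1)^d\binom{2a}{a+b}\Big/\binom{2a}{a}\le(2a+1)^de^{-b^2/(2a)}.$$

(ii) $|B_a|<b$, and $\lambda(E(j,B_j))>1/10$ for some $j$. Fix $j$ and a set $B$ with $|B|<b$; there are at most $(a+1)^b$ choices. If $B_j=B$, then by maximality $E(j,B)$ is rejected when any $z'_i$ with $i\notin B$ is appended with its wrong answer. These questions are independent of $E(j,B)$ and of each other. So each choice contributes at most $0.9^{a-b}$.

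(iii) $|B_a|<b$, and $\kappa(E(j,B_j))>1/10$ for all $j$. Fix a value of the chain $B_{2a}\subseteq\dots\subseteq B_a$. It is specified by its elements and their times of entry, so there are at most $(a^2+a+1)^b$ choices. At least $a-b$ indices $j<2a$ have $B_j=B_{j+1}$. For each of them, $E(j,B_j)$ must be accepted when $z_{j+1}$ is appended with its right answer. Exposing first the primed questions and then $z_1,z_2,\dots$ in order shows that each choice contributes at most $0.9^{a-b}$.

Events (ii) and (iii) together have probability at most $2a^{3b}0.9^{a-b}\le2e^{-a/25}$. For large $C_0$, the three events have total probability at most $1/2$. If none occurs, some list $E=E(j,B_j)$ has $\lambda(E)\le1/10$ and $\kappa(E)\le1/10$. Both numbers can be computed from $\mu$, so we repeat the experiment until such an $E$ appears.

Given a question, the rule appends it to $E$ with each of the two answers. If exactly one resulting list is accepted, the rule gives that answer, and otherwise it abstains. It is right with probability at least $1-\lambda(E)-\kappa(E)$ and wrong with probability at most $\kappa(E)$. Its length is $O(a)$. □

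### 3.3 Rules for Many Pairs

With $Q=\binom k2$, Lemma 3 is no better than $nk$. To go further we use the geometry of the slabs: between the first and the last slab, the widths of all the others must fit into one interval.

Define
$$\alpha=\frac1{\lceil\sqrt{\log_2k}\,\rceil},\quad J=\Big\lceil\frac{80}{\alpha}\ln(4k)\Big\rceil,\quad\theta=\frac1{3J},\quad\Lambda=1+\frac{20}\theta,\quad\beta=\frac1{4\Lambda}\Big(\frac{\alpha}{24(\Lambda+1)}\Big)^{1/\alpha}.$$
Each of $k^\alpha$, $1/\alpha$ and $1/\beta$ is $k^{o(1)}$.

Let $\mu$ be a finite measure on the training questions. For $A\subseteq K_0$, write $\mu(A)$ for the measure of the questions whose pair lies in $A$. For disjoint $A$ and $B$, write $\mu(A,B)$ for the measure of those with one label in each set. Put
$$\Phi(A)=\mu(A)/|A|^{1+\alpha}.$$
The next proof uses a density increment of the kind introduced by Erdős and Simonovits [10], and region growing as in Leighton and Rao [14].

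**Lemma 4** *Let $A\subseteq K_0$ satisfy $|A|\ge1/\beta$ and $\mu(A)>0$. In expected polynomial time, one can find one of the following:*

1. *a nonempty set $A'\subset A$ with $\Phi(A')>\Phi(A)$;*
2. *a rule of length $O(n+|A|)$ that answers questions of total measure $p\ge\alpha\beta\mu(A)/6$ and is wrong on measure at most $p/5$.*

(Proof) Let $N=|A|$, and scale $\mu$ so that $\mu(A)=N$. We will use the inequality
$$\mu(A')\le|A'|\,(|A'|/N)^\alpha \tag{2}$$
for polynomially many explicitly computed sets $A'\subseteq A$. If it fails for one of them, we return that set. For $A'\subseteq A$ define
$$\mathrm{vol}(A')=\sum_{c\in A'}\big(1+\mu(\{c\},A\setminus\{c\})\big),$$
so that $\mathrm{vol}(A)=3N$. For an affine function $u$, let $\mathrm{wid}_u(c)=\max_{P_c}u-\min_{P_c}u$.

*Step 1: peeling off labels.* We maintain a partition of $A$ into a core $C$, a removed set $R$, a buffer $B$ and a discarded set $U$. Initially $C=A$. While $|R|<\beta N$, we perform the following round.

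Find distinct $c_+,c_-\in C$ and an affine function $u$ such that
$$u\ge1\text{ on }P_{c_+},\qquad u\le0\text{ on }P_{c_-},\qquad\sum_{c\in C\setminus\{c_+,c_-\}}\mathrm{wid}_u(c)\le1. \tag{3}$$
A solution exists: let $c_+$ and $c_-$ be the last and first labels of $C$ in the true order, and rescale $\mathbf w\cdot\mathbf x$ so that the gap between their intervals becomes $(0,1)$. Some solution is found by solving one linear program for each choice of $(c_+,c_-)$. It need not be related to $\mathbf w$.

No label has both $u\ge2/3$ on $P_c$ and $u\le1/3$ on $P_c$. After possibly replacing $u$ by $1-u$ and exchanging $c_+$ with $c_-$, at most $N/2$ labels of $C$ have $u\ge2/3$ on $P_c$. Let
$$C_i=\{c\in C:u\ge1-i\theta\text{ on }P_c\},\qquad0\le i\le J.$$
These sets increase with $i$, and $c_+\in C_0$, $c_-\notin C_J$ and $|C_J|\le N/2$. Since $(1+\alpha/40)^J>3N$, some $i<J$ satisfies
$$\mathrm{vol}(C_{i+1})\le(1+\alpha/40)\,\mathrm{vol}(C_i).$$
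Move $C_i$ to $R$, move $C_{i+1}\setminus C_i$ to $B$, and move $c_-$ to $U$. This ends the round.

At all times $\mathrm{vol}(B)\le(\alpha/40)\mathrm{vol}(R)$. At the start of a round we thus have $|B|\le3N/40$ and $|U|\le|R|<\beta N$. Hence $|C|\ge N/2\ge2$, and the round can be performed.

Suppose there are $q$ rounds, with functions $u_1,\dots,u_q$. Then
$$q\le\min(|R|,2\beta N),\qquad\beta N\le|R|\le2N/3.$$
By (3), the final core satisfies $\sum_{c\in C}\sum_l\mathrm{wid}_{u_l}(c)\le q$. Move to $U$ every $c\in C$ whose inner sum exceeds $\theta/20$. Now $1\le|U|\le\Lambda q$, and each remaining $c\in C$ has two properties:

(a) $\sum_l\mathrm{wid}_{u_l}(c)\le\theta/20$.

(b) If the label of a sample point $\mathbf x$ entered $R$ in round $l$, then some $\mathbf x'\in P_c$ satisfies $u_l(\mathbf x)-u_l(\mathbf x')>\theta$.

Property (b) holds because in that round the label of $\mathbf x$ was in $C_i$, while $c$ was not in $C_{i+1}$.

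*Step 2: many questions join $R$ to $C$.* Let $\gamma=\mu(R,A\setminus R)$. By (2),
$$\mu(R)\le(2/3)^\alpha|R|\le(1-\alpha/3)|R|,\qquad\mu(A\setminus R)\le N-|R|.$$
Hence $\gamma\ge\alpha|R|/3$. It follows that $\mathrm{vol}(R)=|R|+2\mu(R)+\gamma\le10\gamma/\alpha$, and so
$$\mu(R,B)\le\mathrm{vol}(B)\le\gamma/4.$$
Next, split $R$ into at most $1+|R|/|U|$ groups of size at most $|U|$. Applying (2) to the union of each group with $U$ gives
$$\mu(R,U)\le2(|U|+|R|)\Big(\frac{2|U|}N\Big)^\alpha\le2(\Lambda+1)|R|\,(4\Lambda\beta)^\alpha=\frac{\alpha|R|}{12}\le\frac\gamma4.$$
Therefore $p=\mu(R,C)$ satisfies $p\ge\gamma/2\ge\alpha\beta N/6$.

*Step 3: one direction suffices.* Let $v=\sum_l\lambda_lu_l$, where the $\lambda_l$ are independent and uniform on $\{1/10,2/10,\dots,1\}$. For $c\in C$, let $[a_c,b_c]$ be the smallest interval containing $v(P_c)$. By (a), its length is at most $\theta/20$.

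On a question $(\mathbf x,\{c,c'\})$ with $c\in C$ and $c'\in R$, the rule answers $c$ if $v(\mathbf x)\in[a_c,b_c]$, and $c'$ otherwise. It abstains on all other questions. Thus it answers measure $p$.

If the right answer is $c$, the rule is right. If the right answer is $c'$, take $l$ and $\mathbf x'$ from (b). An error requires $|v(\mathbf x)-v(\mathbf x')|\le\theta/20$. Any change of $\lambda_l$ changes $v(\mathbf x)-v(\mathbf x')$ by more than $\theta/10$. So, with the other coefficients fixed, at most one of the ten values of $\lambda_l$ causes an error. The expected measure of the errors is at most $p/10$. By Markov's inequality, it is at most $p/5$ with probability at least $1/2$, and we redraw $v$ until this holds.

*Step 4: a short description.* Enlarge the intervals slightly, so that they contain the same sample values as before and no sample value is an endpoint. After shifting and rescaling, $v(\mathbf x)=\mathbf v\cdot\mathbf x$, and the parameters satisfy inequalities of the forms
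$$\pm(\mathbf v\cdot\mathbf x_i-a_c)\ge1,\qquad\pm(\mathbf v\cdot\mathbf x_i-b_c)\ge1,$$
one of each form for every $i$ and every $c\in C$. All solutions of this system give the same answers to the training questions.

A minimal face of this polyhedron is the full solution set of at most $n+2|C|$ of the inequalities taken as equations, and such a subsystem can be found in polynomial time [21]. Each equation is named by $O(1)$ symbols. We record the subsystem together with $R$ and $C$, and the decoder uses its solution of least norm. □

### 3.4 Combining the Rules

**Lemma 5** *For every distribution on the training questions, one can find in expected polynomial time a rule of length $\tilde O(k^{o(1)}s)$ that answers with some probability $p\ge1/4$ and is wrong with probability at most $p/5$.*

(Proof) Let $r=\min(k^{1/3},\sqrt n)$ and $Q=\lceil2k^{1+\alpha}r/\beta\rceil$. Each of $n\sqrt{kr}$, $kr$ and $nk/r$ is at most $s$. Call a pair *heavy* if its questions have total probability at least $1/Q$. There are at most $Q$ heavy pairs, and we include a list of them in the description.

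Suppose first that the heavy pairs have total probability at least $1/2$. We apply Lemma 3 to the conditional distribution on them and abstain on the other pairs. Then $p\ge2/5$, the error probability is at most $p/8$, and the length is $\tilde O(n\sqrt Q+Q)=\tilde O(k^{o(1)}s)$.

Otherwise we abstain on the heavy pairs and build a sequence of rules for the rest. A question is answered by the first rule in the sequence that does not abstain. Let $\mu$ be the restriction of the distribution to the questions whose pair is not heavy and which are not yet answered.

As long as $\mu(K_0)\ge1/4$, every nonempty $A$ with $\Phi(A)\ge\Phi(K_0)$ satisfies
$$\frac{|A|}{4k^{1+\alpha}}\le\mu(A)\le\frac{|A|^2}{2Q},$$
and hence $|A|\ge r/\beta$. We may therefore apply Lemma 4 to $K_0$, then to the subset it returns, and so on. After at most $k$ applications we obtain a rule for some set $A$. It answers measure $p'\ge\alpha\beta|A|/(24k^{1+\alpha})$, and its length is
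$$O(n+|A|)=O\big((1+n/r)|A|\big)=O\Big(p'\,\frac{k^{1+\alpha}(1+n/r)}{\alpha\beta}\Big)\le p'\,k^{o(1)}s.$$
We append this rule and update $\mu$.

When the process stops, the values $p'$ sum to a number $p\in[1/4,1]$. The total error probability is at most $p/5$. The total length, and hence also the number of rules, is at most $k^{o(1)}s$. □

(Proof of Theorem 1) We boost over the training questions, in the manner of [20]. Give each of them weight $1$. In each round, apply Lemma 5 to the normalized weights. Then halve the weights of the questions answered rightly, and double the weights of those answered wrongly. The total weight is multiplied by at most
$$1-\frac12\cdot\frac{4p}5+\frac p5\le\frac{19}{20}.$$
There are at most $mk$ training questions, so after $\lceil20\ln(mk)\rceil$ rounds the total weight is less than $1$. Each training question has then received more right answers than wrong ones.

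Define $h(\mathbf x)$ to be the label $c\in K_0$ that receives more votes than $c'$ on $(\mathbf x,\{c,c'\})$ for every other $c'\in K_0$. If there is no such label, let $h(\mathbf x)=1$. This hypothesis agrees with the whole sample. It is described by at most $\ell=\tilde O(k^{o(1)}s)\log m$ symbols.

We finish with the compression argument of [16]. Naming sample points by their indices, there are at most $(m+k+2)^\ell$ descriptions. Each defines a hypothesis that is independent of at least $m-\ell$ of the examples. So the probability that some description gives a consistent hypothesis with error greater than $\epsilon$ is at most
$$(m+k+2)^\ell(1-\epsilon)^{m-\ell}.$$
This is at most $\delta$ for a suitable $m=\tilde O(k^{o(1)}s/\epsilon)$. □

## 4 A Lower Bound for Low-Degree Tests

### 4.1 The Testing Problem

Let $N=n-1$ and $T=\lfloor k/2\rfloor$, and assume $1\le T\le N^3$. Put $\rho=T^{1/6}/\sqrt N\le1$. Let $z$ be uniform on $[-\sqrt\rho,\sqrt\rho]$ with probability $1-\rho$, and uniform on $[-H,H]$ with probability $\rho$, where $H^2=3/\rho-1+\rho$. Then
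$$\mathbb Ez^2=1,\qquad(\mathbb E|z|)^2\le2\rho,\qquad|z|\le H,\qquad1\le H^2\le3/\rho. \tag{4}$$

An example is specified by an index $j$, uniform on $\{1,\dots,T\}$, a vector $\mathbf g\in\Re^N$ and a sign $\xi$. Its point is $\mathbf x=(j,\mathbf g)$. Its label is $2j-1$ if $\xi=-1$ and $2j$ if $\xi=1$. We consider two distributions on samples of size $m$.

- Under $\mathbb P_0$, the vector $\mathbf g$ is standard Gaussian, $\xi$ is uniform, and all variables are independent.
- Under $\mathbb P_1$, we first choose $\mathbf u\in\{\pm N^{-1/2}\}^N$ and $\sigma\in\{-1,1\}^T$ uniformly. Each example then uses an independent $j$, $z$ and standard Gaussian $\mathbf g'$, and has
$$\mathbf g=z\mathbf u+(I-\mathbf u\mathbf u^\top)\mathbf g',\qquad\xi=\sigma_j\operatorname{sign}(z).$$

Under $\mathbb P_1$ the labels come from a member of PLR. Indeed, for $\mathbf w=(3H,\mathbf u)$ we have $\mathbf w\cdot\mathbf x=3Hj+z$, and $\sigma_j$ decides which of the labels $2j-1$ and $2j$ comes first. Under $\mathbb P_0$, every hypothesis has error at least $1/2$. Hence a learner with $\epsilon=\delta=1/10$, followed by a check on $O(1)$ fresh examples, distinguishes the two distributions with constant advantage.

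### 4.2 The Bound

A real function of the sample has *degree at most $D$* if, for each fixed value of all the indices and signs, it is a polynomial of degree at most $D$ in the coordinates of $\mathbf g_1,\dots,\mathbf g_m$. Its dependence on the labels is unrestricted.

Without the labels, $\mathbb P_1$ is a noisy version of the planted sparse vector model. Our calculation extends the one of Mao and Wein [17] for that model. The choice of $\rho$ balances the information in the labels against the information in the fourth moment of the points.

**Theorem 2** *Let $1\le D\le T^{1/3}/576$. Every function $F$ of degree at most $D$ satisfies*
$$(\mathbb E_1F-\mathbb E_0F)^2\le\Big(\exp\Big(\frac{4000\,D^2m}{NT^{1/3}}\Big)-1\Big)\mathrm{Var}_0F.$$
*In particular, if $m=o(nk^{1/3}/D^2)$, the means of $F$ under $\mathbb P_0$ and $\mathbb P_1$ differ by $o(1)$ standard deviations.*

(Proof) Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. Given $\mathbf u$ and $\sigma$, the likelihood ratio of one example is a bounded function of $\xi\sigma_j\mathbf u\cdot\mathbf g$. This variable is standard Gaussian under $\mathbb P_0$ and equals $|z|$ under $\mathbb P_1$. The likelihood ratio is therefore
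$$\sum_{p\ge0}c_ph_p(\xi\sigma_j\mathbf u\cdot\mathbf g),\qquad c_p=\mathbb Eh_p(|z|).$$

Take an independent copy $(\mathbf u',\sigma')$, and put $\tau=\mathbf u\cdot\mathbf u'$ and $\omega=\sigma\cdot\sigma'/T$. The expectation
$$\mathbb E_0\big[h_p(\xi\sigma_j\mathbf u\cdot\mathbf g)\,h_{p'}(\xi\sigma'_j\mathbf u'\cdot\mathbf g)\big]$$
is $0$ if $p\ne p'$. If $p=p'$, it is $\tau^p$ for even $p$ and $\omega\tau^p$ for odd $p$.

Let $L$ be the orthogonal projection of $d\mathbb P_1/d\mathbb P_0$ onto the functions of degree at most $D$. It follows that
$$\mathbb E_0L^2=\sum_{p_1+\dots+p_m\le D}\Big(\prod_ic_{p_i}^2\Big)\,\mathbb E\big[\tau^{p_1+\dots+p_m}\big]\,\mathbb E\big[\omega^{|\{i:\,p_i\text{ odd}\}|}\big].$$
Put $\tau_0=\sqrt{D/N}$ and $\omega_0=\sqrt{D/T}$. Since $\tau$ and $\omega$ are averages of independent signs, we have $0\le\mathbb E\tau^p\le\tau_0^p$ and $0\le\mathbb E\omega^p\le\omega_0^p$ for $p\le D$. We substitute these bounds and then drop the restriction on $\sum_ip_i$. As $c_0=1$, this gives $\mathbb E_0L^2\le(1+\psi)^m$, where
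$$\psi=\omega_0\sum_{p\text{ odd}}c_p^2\tau_0^p+\sum_{p\ge2\text{ even}}c_p^2\tau_0^p.$$

By (4), $c_1^2\le2\rho$ and $c_2=0$. For $p\ge3$, we use $h_p(t)=\mathbb E(t+\mathrm iZ)^p/\sqrt{p!}$ with $Z$ standard Gaussian. Together with $\mathbb E|Z|^p\le\sqrt{p!}$ and $\mathbb E|z|^p\le H^{p-2}$, this yields
$$|c_p|\le2^{p-1}(H^{p-2}+1)\le2^pH^{p-2}.$$
Hence $c_p^2\tau_0^p\le16\tau_0^2\lambda^{p-2}$, where $\lambda=12\tau_0/\rho=12\sqrt D/T^{1/6}\le1/2$. Summing the geometric series,
$$\psi\le2\rho\,\omega_0\tau_0+22\tau_0^2(\omega_0\lambda+\lambda^2)=\frac{2D}{NT^{1/3}}+\frac{264D^2}{NT^{2/3}}+\frac{3168D^2}{NT^{1/3}}\le\frac{4000D^2}{NT^{1/3}}.$$
Finally, $\mathbb E_1F-\mathbb E_0F=\mathbb E_0[(L-1)(F-\mathbb E_0F)]$ and $\mathbb E_0(L-1)^2=\mathbb E_0L^2-1$. The theorem follows by the Cauchy–Schwarz inequality. □

**Remark 1** *For $k=n^c$ with $0<c<3/2$ and polylogarithmic $D$, the bound exceeds $n+k$ by a power of $n$. If $\sigma$ is revealed, the labels can be renamed so that the target is in LR. Linear programming then learns it from $O(n+k)$ examples at constant accuracy.*

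**Remark 2** *Theorem 2 is unconditional, but it applies only to low-degree tests. Their failure is standard evidence of computational hardness [13], with known exceptions such as lattice methods for discrete planted vectors (see [17]). We do not prove a lower bound for all polynomial-time learners.*

## 5 Concluding Remarks

Hiding the order of the ranks changes the graph dimension of linear ranking functions by at most a constant factor. We showed that an efficient learner can still exploit the parallel boundaries, and we gave evidence that it cannot exploit them fully. For $k=n^c$ with $0<c\le3/2$, our lower and upper bounds are $nk^{1/3-o(1)}$ and $nk^{2/3+o(1)}$.

The correct exponent of $k$ remains open. The distributions of Section 4 confuse only $k/2$ pairs, for which Lemma 3 gives rules of length $\tilde O(n\sqrt k+k)$. This suggests that a lower bound with exponent above $1/2$ would have to confuse each label with many others. We also do not know whether the term $k\sqrt n$ is necessary for large $k$, or whether the factor $k^{o(1)}$, which is large at practical sizes, can be replaced by a power of $\log k$.
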